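# ROUND COMPLEXITY OF PRICING BOUNDED-DEGREE NETWORKS AND THE LOGARITHM IN DOUBLE SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many communication rounds are needed to find prices that clear every link of a network utility maximization problem to accuracy $\epsilon$. The network has bounded degree and at most $m$ links, the utilities are $\sigma$-strongly concave on $[0,1]$, and their slopes and the optimal prices are bounded. We assume that $\epsilon$ is small, $\epsilon\le\sigma\le1$ and $m\ge\epsilon^{-4}$. With inequality constraints, and routes of three links allowed, the complexity is $\Theta(\ln m/\sqrt{\sigma\epsilon})$. A projected and retuned form of the fast dual gradient method of Li et al. attains this order, so its logarithmic factor is necessary. If routes have at most two links, the complexity drops to $\Theta(\min\{\sqrt{\ln m/(\sigma\epsilon)},\,1/(\sigma\epsilon)\})$. With equality constraints and three-link routes, $\Omega(\ln m/\epsilon)$ rounds are needed merely to meet the capacities to within $\epsilon$, even when $\sigma=1$. This last bound is tight for computing rates, and tight within a factor $O(\ln^2m)$ for computing prices. All lower bounds allow randomization and messages of unlimited size.

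**Key words:** *dual decomposition, double smoothing, lower complexity bound, network utility maximization, distributed computation.*

**Mathematics Subject Classification:** *90C25, 90C60, 68W15, 68Q17.*

## 1 Introduction

Dual decomposition solves a separable convex program without a coordinator: each constraint keeps a price, and each agent responds to the prices it sees. The basic example is network utility maximization (NUM),

$$\max_{x\in[0,1]^{\mathcal S}}\ U(x):=\sum_{s\in\mathcal S}U_s(x_s)\qquad\text{s.t.}\quad Ax\le C\quad\text{or}\quad Ax=C,\tag{1.1}$$

where $\mathcal S$ is the set of sources, each $U_s$ is concave, $A$ is a 0–1 routing matrix with at most $m$ rows, and $C\ge0$ is the vector of link capacities.

Gradient and fast gradient methods for the dual problem were developed in [3, 14, 15]. Using the double smoothing technique of [6], Li et al. [12] obtained a parallel method, called FDGA, which needs $O(\epsilon^{-1}\ln(1/\epsilon))$ iterations in general and $O(\epsilon^{-1/2}\ln(1/\epsilon))$ under strong convexity. FDGA returns the responses to its last prices, and its constraint violation is measured in the maximum norm. It was tested on the equality version of (1.1), where the iteration count rose with the size of the network. The theoretical bound rises too. To bring the violation below $\epsilon$ in the strongly concave case, it contains the factor $\sqrt\Lambda$, where $\Lambda$ bounds the Euclidean norm of a multiplier. This factor is of order $m^{1/4}$ when all prices are of order one.

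For an unconstrained smooth dual and fixed $\Lambda$, the logarithm caused by the second smoothing can be removed [10, 16]. The lower bounds of [17] and [20] concern first-order methods and are stated in terms of Euclidean radii or condition numbers. Decay of sensitivity in network flow problems is studied in [18]. These results do not determine the best possible scaling when only local quantities are bounded and every link must be accurate.

In this paper we address that question for arbitrary distributed algorithms. Let degrees, utility slopes and optimal prices be bounded by constants, and let the utilities be $\sigma$-strongly concave. For small $\epsilon$, $\epsilon\le\sigma\le1$ and $m\ge\epsilon^{-4}$, the number of rounds needed to clear every link is as follows.

| Bound on route length | $Ax\le C$ | $Ax=C$ |
|---|---|---|
| $2$ | $\Theta\big(\min\{\sqrt{\ln m/(\sigma\epsilon)},\,1/(\sigma\epsilon)\}\big)$ | the same order |
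| any constant $\ge3$ | $\Theta\big(\ln m/\sqrt{\sigma\epsilon}\big)$ | $\Omega(\ln m/\epsilon)$ and $O(\ln^3m/\epsilon)$ |

If $m$ is polynomial in $1/\epsilon$, the lower left entry is $\Theta(\epsilon^{-1/2}\ln(1/\epsilon))$ for $\sigma=1$ and $\Theta(\epsilon^{-1}\ln(1/\epsilon))$ for $\sigma=\epsilon$. These are the two orders of [12], logarithms included, and FDGA attains them after a projection and a change of parameter. For two-link routes the logarithm can be reduced to its square root and no further. For equality constraints, the accelerated exponent $1/2$ is incompatible with a polylogarithmic dependence on $m$.

The closest earlier results come from distributed graph algorithms. Kuhn, Moscibroda and Wattenhofer [11] approximate the objective of packing and covering programs by averaging local solutions, an idea used in Section 4.3. Chang and Li [5] prove $\Omega(\ln m/\epsilon)$ bounds for integer problems by subdividing graphs of large girth. We use that device in Section 3.2, where the new task is to keep the multipliers bounded under strong concavity. Balliu et al. [1] solve finite-label potential problems in polylogarithmic time using gradually increasing improvement thresholds, and Theorem 4.6 is a continuous relative of their method. The geometric growth of our trees plays a role similar to that of the geometric weights in the circuits of [9].

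Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 draws the consequences for FDGA, and Section 6 concludes.

## 2 Preliminaries

The Euclidean norm is written $\|\cdot\|$. Let $\mathcal L(s)\ne\varnothing$ be the route of source $s$ and $\mathcal S(l)$ the set of sources using link $l$. Let $Q$ be the set of nonnegative price vectors in the inequality version of (1.1), and the set of all price vectors in the equality version. Put

$$\pi_s(p)=\max_{0\le x\le1}\{U_s(x)-px\},\qquad \phi(\lambda)=C^\top\lambda+\sum_s\pi_s\big((A^\top\lambda)_s\big).$$

The dual problem is to minimize $\phi$ over $Q$. We fix constants $d\ge3$ and $B\ge18$. Implied constants depend only on $d$ and $B$.

**Assumption 2.1.** There are at most $m$ links, $|\mathcal S(l)|\le d$ for all $l$, and $|\mathcal L(s)|\le r\le d$ for all $s$. Each $U_s$ is $\sigma$-strongly concave and $B$-Lipschitz on $[0,1]$. The function $\phi$ has a minimizer $\lambda^*$ over $Q$ with $\|\lambda^*\|_\infty\le B$.

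**Assumption 2.2.** The accuracy $\epsilon>0$ is below a sufficiently small absolute constant, $\epsilon\le\sigma\le1$, and $m\ge\epsilon^{-4}$. In particular, $\ln(m/(\sigma\epsilon))=O(\ln m)$.

Let $x_s(\lambda)$ be the maximizer defining $\pi_s((A^\top\lambda)_s)$. It is a nonincreasing, $(1/\sigma)$-Lipschitz function of the route price. Hence $\nabla\phi(\lambda)=C-Ax(\lambda)$ is Lipschitz with constant $L=d^2/\sigma$. The point $x^*=x(\lambda^*)$ solves (1.1). Note that

$$\lambda\ge0,\ \ \lambda_l\ge B\quad\Longrightarrow\quad\nabla_l\phi(\lambda)=C_l\ge0,\tag{2.1}$$

because all sources on $l$ then have rate zero. Thus the condition on $\lambda^*$ holds automatically in the inequality version.

**Definition 2.3.** A vector $\lambda\in Q$ is *$\epsilon$-clearing* if
$$\rho(\lambda):=\|\lambda-P_Q(\lambda-\nabla\phi(\lambda))\|_\infty\le\epsilon,$$
where $P_Q$ is the projection onto $Q$.

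For equality constraints this says $\|Ax(\lambda)-C\|_\infty\le\epsilon$, which is the feasibility criterion of [12]. For inequality constraints, $\rho(\lambda)=\max_l|\min\{\lambda_l,\nabla_l\phi(\lambda)\}|$. The definition then says that no link is overloaded by more than $\epsilon$, and that every link with price above $\epsilon$ has slack at most $\epsilon$.

For $\tau>0$ let $R_\tau(z)=\arg\min_{\lambda\in Q}\{\phi(\lambda)+\|\lambda-z\|^2/(2\tau)\}$. Then

$$|\rho(\lambda)-\rho(\mu)|\le L\|\lambda-\mu\|,\qquad \rho(R_\tau(z))\le\|R_\tau(z)-z\|_\infty/\tau.\tag{2.2}$$

The first inequality follows from the formulas for $\rho$ and $L\ge1$. The second follows from the identity $\mu=P_Q(\mu-\nabla\phi(\mu)-(\mu-z)/\tau)$ for $\mu=R_\tau(z)$.

We use the LOCAL model [13]. The *communication graph* joins each source to the links on its route. Nodes have distinct identifiers and know $d,B,m,\sigma,\epsilon$. A source knows its utility, and a link knows its capacity. In each round, every node may send arbitrary messages to its neighbours. Our lower bounds also allow all nodes to know $A$ and to share random bits. They use only the fact that, after $k$ rounds, a node's output is unaffected by utilities and capacities at distance greater than $k$.

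Denote by $T_r^{\le}$ and $T_r^{=}$ the least number of rounds in which some algorithm finds $\epsilon$-clearing prices with probability at least $2/3$, on every instance of the respective version that satisfies Assumption 2.1.

## 3 Lower Complexity Bounds

A source of *type* $a\in[1/2,3]$ has the utility

$$U^a(x)=ax-\frac\sigma2\Big(x-\frac12\Big)^2 .$$

These utilities satisfy Assumption 2.1. With $\kappa=\sigma$ we have

$$|(U^a)'(x)-a|\le\kappa\,|x-1/2|\qquad\text{for }x\in[1/4,3/4].\tag{3.1}$$

Beyond Assumption 2.1, the proofs use only (3.1) for some $\kappa\in[\epsilon,9]$, and the continuity of $(U^a)'(x)$ in $a$.

**Lemma 3.1.** *Let $x$ be the response of a source of type $a$ to the route price $p$. If $\chi\in\{-1,1\}$, $t\in[0,1/4]$ and $\chi(x-1/2)\le t$, then $\chi(a-p)\le\kappa t$.*

*Proof.* If $\chi=1$, then $x<1$, so $p\ge(U^a)'(x)\ge(U^a)'(1/2+t)\ge a-\kappa t$. The case $\chi=-1$ is symmetric. □

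### 3.1 Trees that transmit a sign

Fix integers $q,D\ge1$ and put $H=qD$. The communication graph will be a rooted tree. Its root is a source $s_0$ of level $0$. For $1\le i\le H$, the links of level $i$ are the children of the sources of level $i-1$, and the sources of level $i$ are the children of the links of level $i$. The sources of level $H$ are the leaves. A link has two children if $q$ divides its level, and one child otherwise. We use two such trees.

- In the *plain tree*, every non-leaf source has one child. Routes have at most two links.
- In the *amplifying tree*, the sources of levels $q,2q,\dots,(D-1)q$ have two children, and the other non-leaf sources have one. Routes have at most three links.

Each tree has at most $q4^D$ links, and each link carries at most three sources. Set $C_l=|\mathcal S(l)|/2$. Every non-leaf source $s$ has type $|\mathcal L(s)|$. Every leaf has type $1+\xi(-1)^H/2$, where $\xi\in\{-1,1\}$ is a sign known only to the leaves.

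The next proposition shows that the root must learn $\xi$. Errors accumulate along the paths of the tree, but a branching link halves the error in the rates, and a branching source halves the error in the prices.

**Proposition 3.2.** *Suppose that $64\kappa\epsilon q^2\le1$ for the amplifying tree, or $64\kappa\epsilon q^2D\le1$ for the plain tree. Then, in either version of (1.1), every $\epsilon$-clearing $\lambda$ satisfies $\xi\,(x_{s_0}(\lambda)-1/2)>0$.*

*Proof.* Put $t=2q\epsilon$. Since $\kappa\ge\epsilon$, we have $q\epsilon\le1/8$ and $t\le1/4$. For a link $l$ and a source $s$ of level $i$, define

$$\chi_i=\xi(-1)^i,\qquad z_l=\chi_i(\lambda_l-1),\qquad I_s=\chi_i(x_s(\lambda)-1/2).$$

Let $l$ be a link of level $i$ with $z_l<1/2$. We claim that $\chi_i(Ax(\lambda)-C)_l\le\epsilon$. If $\chi_i=1$, this is the bound on overload. If $\chi_i=-1$, then $\lambda_l>1/2>\epsilon$, and it is the bound on slack. Writing $s$ for the parent of $l$, we obtain

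$$z_l<1/2\quad\Longrightarrow\quad\sum_{s'\text{ child of }l}I_{s'}\le I_s+\epsilon.\tag{3.2}$$

Now let $s$ be a source with parent $l$, and read $z_l=0$ if $s=s_0$. Lemma 3.1 gives

$$I_s\le t\quad\Longrightarrow\quad\begin{cases}\sum_{l'\text{ child of }s}z_{l'}\le z_l+\kappa t&\text{if $s$ is not a leaf},\\[2pt] 1/2\le z_l+\kappa t&\text{if $s$ is a leaf}.\end{cases}\tag{3.3}$$

Assume, contrary to the assertion, that $I_{s_0}\le0$. Walk down from the root, always moving to a child with the smallest value of $z$ or $I$. Let $z_i$ and $I_i$ be the values met at level $i$. We prove by induction along the walk that

$$I_i\le(q+(i\bmod q))\,\epsilon\qquad(0\le i\le H)$$

and, for $0\le i<H$,

$$z_{i+1}\le\begin{cases}(q+(i\bmod q))\,\kappa t&\text{in the amplifying tree},\\(i+1)\,\kappa t&\text{in the plain tree}.\end{cases}$$

Wherever these bounds hold, they imply $I_i\le t$ and

$$z_{i+1}+\kappa t\le1/16.\tag{3.4}$$

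Indeed, the left side of (3.4) is at most $2q\kappa t=4\kappa\epsilon q^2$ in the amplifying tree, and at most $(H+1)\kappa t\le4\kappa\epsilon q^2D$ in the plain tree. So (3.2) or (3.3) applies at each step of the walk.

We start from $I_0\le0$ and $z_1\le\kappa t$. By (3.2), $I_i\le I_{i-1}+\epsilon$ if $q\nmid i$, while $I_i\le(I_{i-1}+\epsilon)/2\le q\epsilon$ if $q\mid i$. By (3.3), $z_{i+1}\le z_i+\kappa t$ at a source with one child, while $z_{i+1}\le(z_i+\kappa t)/2\le q\kappa t$ at a source with two children. This completes the induction.

At the leaf, (3.3) gives $1/2\le z_H+\kappa t$, which contradicts (3.4). □

**Theorem 3.3.** *Under Assumption 2.2, $T_r^\le=\Omega(\ln m/\sqrt{\sigma\epsilon})$ for $3\le r\le d$, and*

$$T_2^\le,\ T_2^==\Omega\Big(\min\Big\{\sqrt{\frac{\ln m}{\sigma\epsilon}},\ \frac1{\sigma\epsilon}\Big\}\Big).$$

*Proof.* Both trees satisfy Assumption 2.1 in the inequality version, by (2.1). For the plain tree in the equality version, let $\lambda$ minimize $\phi$ over the box $1/2\le\lambda_l\le3/2$. If $\lambda_l=3/2$, every source on $l$ faces a price at least equal to its type, so its rate is at most $1/2$ and $\nabla_l\phi(\lambda)\ge0$. Optimality over the box then forces $\nabla_l\phi(\lambda)=0$. The case $\lambda_l=1/2$ is symmetric. Hence $\nabla\phi(\lambda)=0$, and Assumption 2.1 holds.

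The rate $x_{s_0}(\lambda)$ is determined by the price of the single link of level $1$, which is at distance $2H-1\ge H$ from the leaves. With fewer than $H$ rounds, the distribution of this price does not depend on $\xi$. Under the hypothesis of Proposition 3.2, the algorithm then fails with probability at least $1/2$ for one value of $\xi$.

For the amplifying tree take
$$D=\lfloor\tfrac12\log_4m\rfloor,\qquad q=\lfloor(64\kappa\epsilon)^{-1/2}\rfloor.$$
For the plain tree take
$$D=\lfloor\min\{\tfrac12\log_4m,\ (64\kappa\epsilon)^{-1}\}\rfloor,\qquad q=\lfloor(64\kappa\epsilon D)^{-1/2}\rfloor.$$
In both cases $q,D\ge1$, Proposition 3.2 applies, and $q4^D\le\epsilon^{-1}\sqrt m\le m$. With $\kappa=\sigma$, the number $H=qD$ has the stated order. □

### 3.2 Equality constraints

For equality constraints a larger bound holds, even if the algorithm may ignore both the objective and the prices.

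**Theorem 3.4.** *Let $3\le r\le d$ and let Assumption 2.2 hold. Suppose that, on every equality instance satisfying Assumption 2.1, an algorithm outputs $x\in[0,1]^{\mathcal S}$ with $\|Ax-C\|_\infty\le\epsilon$ with probability at least $2/3$. Then it uses $\Omega(\ln m/\epsilon)$ rounds. In particular, $T_r^==\Omega(\ln m/\epsilon)$.*

*Proof.* Put
$$\gamma=1/108,\quad q=\lfloor\gamma/(6\epsilon)\rfloor,\quad D=\lfloor\tfrac15\log_4m\rfloor\ge2,\quad H=qD,\quad b=\lceil\log_2H\rceil.$$
For every $g\ge3$ there is a 3-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices [8]. Let $G$ be such a graph for $g=2D+2$.

*Step 1: the network.* Replace each edge of $G$ by a path with $2q$ edges. The vertices of the resulting graph are the *core links*, and its edges are the *core sources*. The vertices of $G$ itself are called *branch links*.

Each core source also uses a third link, which is the root of a private *reservoir*. A reservoir is a complete binary tree of links of depth $b$, with a path of $H$ further links attached to each leaf. Each edge of a reservoir is a two-link source. The last link of each path also carries a one-link source, called a *terminal*.

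All nodes of the communication graph have degree at most three. The number of links is $O(4^DqH^2)=O(m^{19/20}\ln^2m)$, which is at most $m/200$ for small $\epsilon$. Every non-terminal source $s$ has type $|\mathcal L(s)|$.

*Step 2: the instances.* For each vertex $w$ of $G$ we define an instance $\mathcal P_w$ by prescribing its solution. The ball of radius $D$ around $w$ in $G$ is a tree, which we orient away from $w$. Send flow $\gamma/3$ along each edge at $w$. A vertex of depth $1,\dots,D-1$ that receives flow $f$ sends $(f+\gamma)/2$ along each of its two outgoing edges. All other edges carry no flow. Every flow value lies in $[0,\gamma]$, and every vertex of depth less than $D$ has net outflow $\gamma$.

On the path replacing an edge with flow $f$, let the rates $x^*$, read from tail to head, be
$$\tfrac12+f,\ \ \tfrac12-f,\ \ \dots,\ \ \tfrac12+f,\ \ \tfrac12-f.$$
Extend $x^*$ down each reservoir so that the deviations $x_s^*-1/2$ sum to zero at every link, splitting equally at each fork. The deviations have size at most $\gamma2^{-j}$ at depth $j\le b$, and at most $\gamma2^{-b}$ on the attached paths and at the terminals.

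Set $C=Ax^*$. Then $C_l=3/2+\gamma$ at the branch links of depth less than $D$, and $C_l=|\mathcal S(l)|/2$ at all non-branch links.

Put $\lambda_l^*=1$ on the core links. Going down a reservoir, the equations $U_s'(x_s^*)=(A^\top\lambda^*)_s$ for the non-terminal sources determine the remaining prices one at a time. By (3.1),

$$|\lambda_l^*-1|\le\kappa\gamma\Big(1+\sum_{j=1}^b2^{-j}+H2^{-b}\Big)\le3\kappa\gamma\le\frac14 .$$

For a terminal $s$ on link $l$, (3.1) gives $(U^{1/2})'(x_s^*)<3/4$ and $(U^{3/2})'(x_s^*)>5/4$. We may therefore choose its type $a\in[1/2,3/2]$ so that $(U^a)'(x_s^*)=\lambda_l^*$. Now $x(\lambda^*)=x^*$ and $\nabla\phi(\lambda^*)=0$, so $\mathcal P_w$ satisfies Assumption 2.1.

*Step 3: deterministic algorithms.* Consider a deterministic algorithm with at most $H$ rounds, whose outputs we may assume lie in $[0,1]$. Let $s$ be a core source on the path replacing the edge $ww'$. Every terminal is at distance greater than $H$ from $s$. So is every branch link whose distance in $G$ from $w$ or from $w'$ is at least $D$, because $4q(D-1)>H$. Thus $\mathcal P_w$ and $\mathcal P_{w'}$ have identical data within distance $H$ of $s$, and $s$ outputs the same rate $\hat x_s$ in both.

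Let $y(w,w')=\hat x_s-1/2$ for the source $s$ of this path that is adjacent to $w$, and define

$$o(w)=\sum_{w'\sim w}\frac{y(w,w')-y(w',w)}2 .$$

Then $\sum_wo(w)=0$ and $o(w)\ge-3/2$.

Suppose that the algorithm succeeds on $\mathcal P_w$. The constraint at $w$ gives $\sum_{w'\sim w}y(w,w')\ge\gamma-\epsilon$. The alternating sum of the $2q-1$ constraints inside the path from $w$ to $w'$ gives $|y(w,w')+y(w',w)|\le(2q-1)\epsilon$. Therefore

$$o(w)\ge\gamma-\epsilon-\tfrac32(2q-1)\epsilon\ge\gamma-3q\epsilon\ge\gamma/2 .$$

Since the numbers $o(w)$ sum to zero, the algorithm succeeds for at most a fraction $3/(3+\gamma)=324/325$ of the vertices $w$.

*Step 4: randomized algorithms.* Take $200$ disjoint copies of the network and choose their centres $w$ independently and uniformly. For each fixed value of the algorithm's random bits, the probability of success on all copies is at most $(324/325)^{200}<2/3$. Hence some choice of centres defeats the algorithm, and more than $H=\Omega(\ln m/\epsilon)$ rounds are needed.

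The statement on $T_r^=$ follows because one more round converts prices into rates. □

## 4 Smoothing and Upper Bounds

Assumptions 2.1 and 2.2 hold throughout this section, and all algorithms are deterministic. One evaluation of $\nabla\phi$ takes two rounds.

### 4.1 The projected fast dual gradient algorithm

For inequality constraints we use the iteration of [12] with a projection. The smoothing parameter $v$ is chosen from $B$ instead of $\Lambda$.

**Algorithm 1.** Projected FDGA

**Initialization:** Set $v=\epsilon/(2B)$, $\alpha=\dfrac{1-\sqrt{v/(L+v)}}{1+\sqrt{v/(L+v)}}$ and $\lambda^0=\mu^0=0$.

**Iteration:** For $k\ge0$, compute

$$\lambda^{k+1}=P_Q\Big(\mu^k-\frac{\nabla\phi(\mu^k)+v\mu^k}{L+v}\Big),\qquad\mu^{k+1}=\lambda^{k+1}+\alpha(\lambda^{k+1}-\lambda^k).$$

**Theorem 4.1.** *In the inequality version, Algorithm 1 finds $\epsilon$-clearing prices in $O(\ln m/\sqrt{\sigma\epsilon})$ rounds, with one real number per message.*

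*Proof.* Let $\phi_v=\phi+\frac v2\|\cdot\|^2$, and let $\tilde\lambda=R_{1/v}(0)$ be its minimizer over $Q$. If $\tilde\lambda_l>B$, then $\nabla_l\phi_v(\tilde\lambda)>0$ by (2.1), contradicting optimality. So $\|\tilde\lambda\|_\infty\le B$, and (2.2) gives $\rho(\tilde\lambda)\le\epsilon/2$.

The standard estimate for this iteration [2, Theorem 10.42] is

$$\phi_v(\lambda^k)-\phi_v(\tilde\lambda)\le e^{-k\sqrt{v/(L+v)}}\Big(\phi_v(0)-\phi_v(\tilde\lambda)+\frac v2\|\tilde\lambda\|^2\Big).$$

By convexity, $\phi_v(0)-\phi_v(\tilde\lambda)\le-\nabla\phi(0)^\top\tilde\lambda\le dBm$. Strong convexity now yields

$$\|\lambda^k-\tilde\lambda\|^2\le(2dB/v+B^2)\,m\,e^{-k\sqrt{v/(L+v)}}.$$

The right side is at most $(\epsilon/(2L))^2$ for some $k=O(\ln m/\sqrt{\sigma\epsilon})$. For this $k$, (2.2) gives $\rho(\lambda^k)\le\epsilon$. □

### 4.2 Improving the logarithm for two-link routes

**Lemma 4.2.** *If $r=2$, the maps $\lambda\mapsto P_Q(\lambda-\nabla\phi(\lambda)/L)$ and $R_\tau$ are nonexpansive in $\|\cdot\|_\infty$.*

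*Proof.* For any $\lambda,\mu$ we can write $\nabla\phi(\lambda)-\nabla\phi(\mu)=M(\lambda-\mu)$, where $M=AWA^\top$ and $W$ is diagonal with entries in $[0,1/\sigma]$. Since routes have at most two links, $\sum_{j\ne l}|M_{lj}|\le M_{ll}\le L$. So every row of $I-M/L$ has absolute sum at most one. As $P_Q$ is nonexpansive in each coordinate, the first assertion follows.

With $\theta=\tau L/(1+\tau L)$, the optimality condition for $\lambda=R_\tau(z)$ reads
$$\lambda=P_Q\big(\theta(\lambda-\nabla\phi(\lambda)/L)+(1-\theta)z\big).$$
For $\lambda'=R_\tau(z')$ this gives $\|\lambda-\lambda'\|_\infty\le\theta\|\lambda-\lambda'\|_\infty+(1-\theta)\|z-z'\|_\infty$, which proves the second assertion. □

The next lemma is the bound of Sabach and Shtern [19] for Halpern's iteration. We include the proof. Put $\beta_j=j/(j+2)$.

**Lemma 4.3.** *Let $F$ be nonexpansive in $\|\cdot\|_\infty$ with $F(\lambda^*)=\lambda^*$. If $z_0=0$ and $z_j=\beta_jF(z_{j-1})$, then $\|F(z_j)\|_\infty\le2B$ and $\|z_j-F(z_j)\|_\infty\le8B/(j+2)$.*

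*Proof.* By induction $\|z_j-\lambda^*\|_\infty\le B$, which gives the first bound. The numbers $\Delta_j=\|z_{j+1}-z_j\|_\infty$ satisfy $\Delta_0\le2B$ and
$$\Delta_j\le\beta_j\Delta_{j-1}+\frac{4B}{(j+2)(j+3)}.$$
Induction gives $\Delta_j\le4B/(j+2)$. Finally, $\|z_j-F(z_j)\|_\infty\le\Delta_j+2B(1-\beta_{j+1})\le8B/(j+2)$. □

We apply Lemma 4.3 to $R_\tau$, as is done for the Euclidean norm in [7]. This replaces the second smoothing by a chain of better conditioned smoothings. The saving comes from solving all problems in the chain simultaneously.

**Algorithm 2.** Simultaneous smoothings

**Initialization:** Set $J=\lceil\ln m\rceil$, $\tau=16B/(\epsilon J)$ and $K=\lceil16\sqrt{1+\tau L}\,\rceil$. Set $\mu_j^0=0$ for $0\le j\le J$, and $\mu_{-1}^n=0$ for all $n$.

**Iteration:** For $n\ge0$, and for $j=0,\dots,J$ in parallel, obtain $\mu_j^{n+1}$ by $K$ steps of FISTA [4], started at $\mu_j^n$, on the problem

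$$\min_{\lambda\in Q}\ \phi(\lambda)+\frac1{2\tau}\|\lambda-\beta_j\mu_{j-1}^n\|^2.\tag{4.1}$$

**Theorem 4.4.** *In both versions of (1.1) with $r=2$, $\epsilon$-clearing prices can be found in*
$$O\big(\min\{\sqrt{\ln m/(\sigma\epsilon)},\ 1/(\sigma\epsilon)\}\big)$$
*rounds, with $O(\ln m)$ real numbers per message.*

*Proof.* First take $F(\lambda)=P_Q(\lambda-\nabla\phi(\lambda)/L)$ in Lemma 4.3. The iterates lie in $Q$, and $\rho(z)\le L\|z-F(z)\|_\infty$ on $Q$. So $\lceil8BL/\epsilon\rceil=O(1/(\sigma\epsilon))$ steps suffice. It remains to treat the case $\ln m\le1/(\sigma\epsilon)$, for which we use Algorithm 2.

Define $\mu_{-1}=0$ and $\mu_j=R_\tau(\beta_j\mu_{j-1})$. Lemma 4.3 with $F=R_\tau$, together with (2.2), gives $\|\mu_j\|_\infty\le2B$ and $\rho(\mu_J)\le\epsilon/2$.

Let $y$ be the exact solution of (4.1). By [4, Theorem 4.4], the objective error of $\mu_j^{n+1}$ is at most $2(L+1/\tau)\|\mu_j^n-y\|^2/(K+1)^2$. The objective is $(1/\tau)$-strongly convex, so
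$$\|\mu_j^{n+1}-y\|\le\tfrac18\|\mu_j^n-y\|.$$

Put $e_j^n=\|\mu_j^n-\mu_j\|$. Since $R_\tau$ is also nonexpansive in the Euclidean norm, $\|y-\mu_j\|\le e_{j-1}^n$. Hence

$$e_j^{n+1}\le\tfrac18e_j^n+\tfrac98e_{j-1}^n .$$

It follows that $\max_j3^{-j}e_j^n$ is at least halved in each iteration, and so $e_J^n\le3^J2^{-n}\cdot2B\sqrt m$. For some $n=O(\ln m)$ this is at most $\epsilon/(2L)$, and then $\mu_J^n$ is $\epsilon$-clearing by (2.2). The number of rounds is

$$2nK=O\Big(\ln m\,\sqrt{1+\frac1{\sigma\epsilon\ln m}}\Big)=O\Big(\sqrt{\frac{\ln m}{\sigma\epsilon}}\Big).\qquad\square$$

### 4.3 Equality constraints

The algorithms in this subsection use large messages and solve local convex problems exactly. Their purpose is to show how sharp Theorem 3.4 is.

We first construct a slowly varying partition of unity. Given $\eta\in(0,1]$, put $\nu=\eta/(8d)$ and $N=(d+1)m$, which bounds the number of nodes. For nodes $i,e$ of the communication graph, define

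$$w_i(e)=\max\Big\{\exp(-\nu\operatorname{dist}(i,e))-\frac1{2N},\,0\Big\},\qquad Z(e)=\sum_iw_i(e)\ge\frac12,\qquad\psi_i(e)=\frac{w_i(e)}{Z(e)}.$$

For adjacent $e,e'$ we have $|w_i(e)-w_i(e')|\le2\nu(w_i(e)+1/(2N))$. The sum of these bounds over $i$ is at most $4\nu Z(e)$, so $\sum_i|\psi_i(e)-\psi_i(e')|\le8\nu$. With $\omega_i(l)=\sum_{s\in\mathcal S(l)}|\psi_i(s)-\psi_i(l)|$, we obtain

$$\sum_i\psi_i(e)=1,\qquad\sum_i\omega_i(l)\le\eta.\tag{4.2}$$

The function $\psi_i$ vanishes beyond distance $\ln(2N)/\nu$ from $i$. Thus, in $O(\ln m/\eta)$ rounds, each node $i$ can compute $\psi_i$, collect the data on and next to its support, and send back a result.

**Theorem 4.5.** *In the equality version, $O(\ln m/\epsilon)$ rounds suffice to find $\bar x\in[0,1]^{\mathcal S}$ with $\|A\bar x-C\|_\infty\le\epsilon$ and $0\le U(\bar x)-U(x^*)\le Bm\epsilon$.*

*Proof.* Take $\eta=\epsilon$. Node $i$ finds $x^i\in[0,1]^{\mathcal S}$ maximizing $\sum_s\psi_i(s)U_s(x_s)$ subject to $(Ax)_l=C_l$ for all $l$ with $\psi_i(l)>0$. Source $s$ outputs $\bar x_s=\sum_i\psi_i(s)x_s^i$. Then

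$$|(A\bar x-C)_l|=\Big|\sum_i\sum_{s\in\mathcal S(l)}(\psi_i(s)-\psi_i(l))\,x_s^i\Big|\le\epsilon$$

by (4.2). Since $x^*$ is feasible for every local problem, concavity gives
$$U(\bar x)\ge\sum_{i,s}\psi_i(s)U_s(x_s^i)\ge U(x^*).$$
Finally, $x^*=x(\lambda^*)$ implies $U(\bar x)\le U(x^*)+\lambda^{*\top}(A\bar x-C)\le U(x^*)+Bm\epsilon$. □

This argument does not carry over directly to prices, because $x(\lambda)$ is nonlinear. We average corrections to the prices instead.

**Theorem 4.6.** *For $r\le d$, we have $T_r^==O(\ln^3m/\epsilon)$.*

*Proof.* Given prices $\lambda$ and a number $\theta>0$, write

$$\Phi(h):=\phi(\lambda+h)-\phi(\lambda)+\theta\|h\|_1=\sum_ef_e(h),$$

where $f_l(h)=C_lh_l+\theta|h_l|$ for a link and $f_s(h)=\pi_s((A^\top(\lambda+h))_s)-\pi_s((A^\top\lambda)_s)$ for a source. Node $i$ finds a minimizer $h^i$ of

$$\Phi_i(h)=\sum_e\psi_i(e)f_e(h)+2\sum_l\omega_i(l)|h_l|.$$

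A minimizer exists. Indeed, $\pi_s(p)\ge U_s(x_s^*)-px_s^*$ and $Ax^*=C$ imply that $\Phi_i(h)$ is bounded below by a constant plus $\sum_l(\omega_i(l)+\theta\psi_i(l))|h_l|$. Moreover, $\Phi_i$ does not depend on the coordinates whose coefficient in this sum is zero.

Set $\bar h_l=\sum_i\psi_i(l)h_l^i$ and $\lambda^+=\lambda+\bar h$. Convexity gives $f_l(\bar h)\le\sum_i\psi_i(l)f_l(h^i)$. Since $\pi_s$ is convex and 1-Lipschitz,

$$f_s(\bar h)\le\sum_i\psi_i(s)f_s(h^i)+\sum_i\sum_{l\in\mathcal L(s)}|\psi_i(l)-\psi_i(s)|\,|h_l^i| .$$

Summing these inequalities and using (4.2), we get, for every $h$,

$$\Phi(\bar h)\le\sum_i\Phi_i(h^i)\le\sum_i\Phi_i(h)\le\Phi(h)+2\eta\|h\|_1.\tag{4.3}$$

For $t\ge0$ define
$$\Gamma_t(\lambda)=\sup_\mu\{\phi(\lambda)-\phi(\mu)-t\|\mu-\lambda\|_1\},$$
and perform the above step with $\theta=t+4\eta$. Taking $h=0$ in (4.3) gives
$$\theta\|\bar h\|_1\le\phi(\lambda)-\phi(\lambda^+)\le\Gamma_t(\lambda)+t\|\bar h\|_1,$$
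so $4\eta\|\bar h\|_1\le\Gamma_t(\lambda)$. Taking $h=\mu-\lambda$ and using the triangle inequality gives
$$\phi(\lambda^+)-\phi(\mu)\le(\theta+2\eta)\|\mu-\lambda^+\|_1+2\eta\|\bar h\|_1.$$
Therefore $\Gamma_{t+6\eta}(\lambda^+)\le\frac12\Gamma_t(\lambda)$.

Start from $\lambda=0$ and $t=0$, where $\Gamma_0(0)\le LB^2m/2$. Perform $J=\lceil\log_2(4L^2B^2m/\epsilon^2)\rceil=O(\ln m)$ steps with $\eta=\epsilon/(12J)$, raising $t$ by $6\eta$ each time. The final prices satisfy $\Gamma_{\epsilon/2}(\lambda)\le\epsilon^2/(8L)$.

On the other hand, a gradient step in coordinate $l$ shows that $\Gamma_t(\lambda)\ge(|\nabla_l\phi(\lambda)|-t)_+^2/(2L)$. Hence $\|\nabla\phi(\lambda)\|_\infty\le\epsilon$. The number of rounds is $O(J\ln m/\eta)=O(\ln^3m/\epsilon)$. □

## 5 Application to the Fast Dual Gradient Method

Theorems 3.3, 3.4, 4.1, 4.4 and 4.6 prove the table in Section 1. On networks of polynomial size, the results take a form that can be compared with the bounds of [12].

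**Corollary 5.1.** *Fix $c\ge4$, on which the constants may now depend. Let Assumptions 2.1 and 2.2 hold with $m\le\epsilon^{-c}$, and let $3\le r\le d$.*

(i) *We have $T_r^\le=\Theta\big((\sigma\epsilon)^{-1/2}\ln(1/\epsilon)\big)$, and Algorithm 1 attains this order.*

(ii) *We have $T_2^\le,\,T_2^==\Theta\big((\sigma\epsilon)^{-1/2}\sqrt{\ln(1/\epsilon)}\big)$.*

(iii) *In the equality version, finding rates with violation at most $\epsilon$ and utility at least $U(x^*)$ takes $\Theta(\epsilon^{-1}\ln(1/\epsilon))$ rounds, for every $\sigma\in[\epsilon,1]$.*

*Proof.* Here $\ln m=\Theta(\ln(1/\epsilon))$. Part (i) follows from Theorems 3.3 and 4.1, part (ii) from Theorems 3.3 and 4.4, and part (iii) from Theorems 3.4 and 4.5. □

**Remark 5.2.** (1) The lower bounds hold for weighted logarithmic utilities of the form used in [12]. Take $U^a(x)=0.6\,a\ln(x+0.1)$ with $a\in[1/2,3]$. These functions are $18$-Lipschitz and $\frac15$-strongly concave on $[0,1]$. Also $(U^a)'(x)-a=a(0.5-x)/(x+0.1)$, so (3.1) holds with $\kappa=9$. The proofs in Section 3 therefore give the stated bounds with $\sigma=1/5$.

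(2) For merely concave utilities, the first smoothing of [12], with parameter $\epsilon$ and prox-function $\frac12(x-\frac12)^2$, produces the case $\sigma=\epsilon$. Each source then loses at most $\epsilon/8$ of its best surplus $U_s(x)-px$.

In the inequality version with $r\ge3$, no other way of achieving a loss of at most $\epsilon$ has a smaller order. Give the amplifying tree the linear utilities $ax$, and accept any rates and prices for which the links clear to within $\epsilon$ and each source loses at most $\epsilon$. The conclusion of Lemma 3.1 then holds with $4\epsilon$ in place of $\kappa t$. For $q=\lfloor1/(128\epsilon)\rfloor$, the proof of Proposition 3.2 goes through with this replacement, and the root source needs $\Omega(\ln m/\epsilon)$ rounds.

(3) The instances of Theorem 3.4 satisfy Slater's condition, since $x^*$ is interior. Their multipliers are positive, so the equality and inequality versions have the same optimal solution. For $\sigma=1$, the first still needs $\Omega(\ln m/\epsilon)$ rounds, while Algorithm 1 clears the second in $O(\ln m/\sqrt\epsilon)$ rounds. The difference is that the inequality version may leave slack on a link whose price is nearly zero.

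(4) These lower bounds do not conflict with the logarithm-free bounds of [10, 16], or with the accelerated bound of [12]. Those bounds depend polynomially on $\Lambda$, whereas we bound only $\|\lambda^*\|_\infty$ and let the network grow.

## 6 Conclusions

We have studied the cost of clearing every link of a large bounded-degree network under Assumptions 2.1 and 2.2. For inequality constraints with three-link routes allowed, the projected double smoothing method is optimal among all distributed algorithms up to a constant factor. For two-link routes, running several smoothings simultaneously reduces its logarithm to a square root. Together with a size-independent bound for very large networks, this is optimal. For equality constraints with three-link routes, strong concavity does not lower the exponent of $1/\epsilon$ unless a polynomial dependence on the network size is accepted. In that case we have determined the order for rates, but a factor $\ln^2m$ between the bounds for prices remains open.

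## References

[1] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid and J. Suomela, Distributed algorithms for potential problems, arXiv:2507.12038.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] A. Beck, A. Nedić, A. Ozdaglar and M. Teboulle, An O(1/k) gradient method for network resource allocation problems, *IEEE Trans. Control Netw. Syst.* 1 (2014) 64–73.

[4] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009) 183–202.

[5] Y.-J. Chang and Z. Li, The complexity of distributed approximation of packing and covering integer linear programs, in *Proc. ACM Symposium on Principles of Distributed Computing*, 2023.

[6] O. Devolder, F. Glineur and Y. Nesterov, Double smoothing technique for large-scale linearly constrained convex optimization, *SIAM J. Optim.* 22 (2012) 702–727.

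[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, in *Proc. Conference on Learning Theory*, 2020.

[8] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12 (1963) 251–257.

[9] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, in *Proc. ACM Symposium on Theory of Computing*, 2024.

[10] D. Kim and J.A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *J. Optim. Theory Appl.* 188 (2021) 192–219.

[11] F. Kuhn, T. Moscibroda and R. Wattenhofer, Local computation: lower and upper bounds, *J. ACM* 63 (2016) Article 17.

[12] J. Li, Z. Wu, C. Wu, Q. Long, X. Wang, J.-M. Lee and K.-H. Jung, A fast dual gradient method for separable convex optimization via smoothing, *Pac. J. Optim.* 12 (2016) 289–305.

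[13] N. Linial, Locality in distributed graph algorithms, *SIAM J. Comput.* 21 (1992) 193–201.

[14] S.H. Low and D.E. Lapsley, Optimization flow control I: basic algorithm and convergence, *IEEE/ACM Trans. Netw.* 7 (1999) 861–874.

[15] I. Necoara and J. Suykens, Application of a smoothing technique to decomposition in convex optimization, *IEEE Trans. Autom. Control* 53 (2008) 2674–2679.

[16] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal–dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021) 773–810.

[17] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021) 1–35.

[18] P. Rebeschini and S. Tatikonda, Locality in network optimization, arXiv:1509.06246.

[19] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017) 640–660.

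[20] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev, Decentralized optimization with coupled constraints, arXiv:2407.02020.
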